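\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Pn}[Tm]{Proposition}
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Cy}[Tm]{Corollary}
\theoremstyle{definition}
\newtheorem{Dn}[Tm]{Definition}
\newtheorem{Rk}[Tm]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\ii}{\mathrm i}

\title[The V\aa ge inequality for mixed commutation relations]
{The V\aa ge inequality for stochastic distributions with mixed commutation relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{V\aa ge inequality, Wick product, non-commutative stochastic distributions, deformed Fock space, trace monoid}
\subjclass{Primary: 60H40, 46L53. Secondary: 46H05, 93A25}

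\begin{document}

\begin{abstract}
We study V\aa ge's inequality for the Wick product, with multiplicative weights, on the Fock space of a Hermitian matrix $(q_{ij})$ with $|q_{ij}|\le1$. This setting contains the commutative and the free Kondratiev spaces. We give an upper bound for the constant. When the $q_{ij}$ lie in a Stolz angle at $1$, for instance when they are real and bounded away from $-1$, the inequality holds if and only if this bound is finite. For graph products of $q$-Fock spaces with $0\le q<1$ the bound is the best constant. In the antisymmetric case the inequality holds if and only if the one-particle embedding is in the Schatten class $S_4$. We also give an application to linear systems.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the range of validity of V\aa ge's inequality and with its best constant. The inequality says that Wick multiplication by a stochastic distribution is a bounded operator on every sufficiently large Hilbert space of the defining scale. It is the basis of the Wick functional calculus, and of its uses in stochastic differential equations and linear systems. V\aa ge \cite{Vage} proved it for the commutative Kondratiev space, and Alpay and Salomon \cite{AS} proved it for a free counterpart. We treat these two spaces as members of one family, indexed by the mixed commutation relations of Bo\.zejko and Speicher \cite{BS}.

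The introduction has three parts. We recall the two theorems just mentioned, review later work, and then describe our results.

\subsection{The commutative and the free Kondratiev spaces}

Let $\ell$ be the free commutative monoid and $\widetilde\ell$ the free monoid over the alphabet $\N$. Given numbers $a_i\ge1$, one puts on functions on either monoid the norms
\[
\|f\|_p^2=\sum_\alpha|f_\alpha|^2a^{-p\alpha},
\]
where $a^\alpha$ is the product of the $a_i$ over the letters of $\alpha$. The Kondratiev spaces correspond to $a_i=2i$. The Wick product, written $\otimes$, is the convolution. For $r\ge p$, a \emph{V\aa ge inequality} is a pair of estimates
\begin{equation}\label{vage}
\|f\otimes g\|_r\le V\|f\|_p\|g\|_r,\qquad \|g\otimes f\|_r\le V\|f\|_p\|g\|_r .
\end{equation}
The best constant depends only on the numbers
\begin{equation}\label{ti}
t_i=a_i^{-(r-p)}\in(0,1].
\end{equation}
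In the natural orthonormal bases, the embedding between the one-particle spaces is the diagonal operator with entries $\sqrt{t_i}$. We put $\tau=\sup_it_i$.

On $\ell$, V\aa ge's constant is given by $V^2=\prod_i(1-t_i)^{-1}$. On $\widetilde\ell$ one has the following result \cite[Theorems 3.3 and 4.1]{AS}.

\begin{Tm}[Alpay and Salomon]\label{tm:AS}
If $\sum_it_i<1$, then \eqref{vage} holds on $\widetilde\ell$ with $V^2=(1-\sum_it_i)^{-1}$. For $a_i=2i$ and $r\ge p+2$ this constant is
\[
B_{r-p}=\bigl(1-2^{-(r-p)}\zeta(r-p)\bigr)^{-1/2}.
\]
\end{Tm}

In both cases the constant is the Hilbert--Schmidt norm of the second quantization of the one-particle embedding.

\subsection{Later inequalities of V\aa ge type}

The Hilbert--Schmidt bound was extended to semigroups in locally compact groups in \cite{AS2}. Alpay, Paiva and Struppa \cite[Theorem 4.6]{APS} obtained it for the Grassmann algebra, where for the weights above it requires $\sum_it_i<\infty$.

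The work closest to ours is that of Ji and Lytvynov \cite[Theorem 5.2]{JL}. For the $q$-deformed white noise, $|q|<1$, and weights $t_i\equiv\tau<1$, they prove an inequality with $V^2=(1-\tau)^{-1}$ and with no Hilbert--Schmidt assumption. For $q\neq0$ their norms are not the weighted $q$-Fock norms used below. For $q=0$ they are, and by monotonicity in the weights their theorem already allows one to replace $\sum_it_i$ by $\tau$ in Theorem \ref{tm:AS}.

When $\sup_{i,j}|q_{ij}|<1$ and $\tau<1$, an inequality with some finite constant can be deduced from the estimates on homogeneous elements of Bo\.zejko \cite{B} and Kr\'olak \cite{K}. These estimates degenerate as the supremum tends to $1$, so they do not reach V\aa ge's own case. For graph products over finite graphs, cliques appear in the Haagerup and Khintchine inequalities of \cite{CKL,STY}, which concern elements of a fixed degree.

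\subsection{Mixed commutation relations and an outline of the paper}

Throughout, $Q=(q_{ij})_{i,j\in\N}$ satisfies $q_{ij}=\overline{q_{ji}}$ and $|q_{ij}|\le1$, and we use the conventions $0^0=1$ and $1/0=\infty$. Let $V(Q,t)\in[1,\infty]$ be the best constant in \eqref{vage} on the Fock space of $Q$. The free case is $Q=0$. V\aa ge's case is $q_{ii}=0$ and $q_{ij}=1$ for $i\ne j$. For a word $u=u_1\cdots u_n$ put
\[
\rho_k(u)=\prod_{l<k}|q_{u_lu_k}|,
\]
and define
\[
\kappa(Q,t)=\sup_{u\in\widetilde\ell}\sum_kt_{u_k}\rho_k(u),\qquad
\Pi(Q,t)=\sup_{u\in\widetilde\ell}\prod_k\frac1{1-t_{u_k}\rho_k(u)} .
\]
We prove the following.

\begin{enumerate}[(a)]
\item For every $Q$ we have $V(Q,t)^2\le\Pi(Q,t)$ (Theorem \ref{tm:upper}).
\item Suppose that for some $\Lambda\ge1$
\begin{equation}\label{stolz}
|1-q_{ij}|\le\Lambda(1-|q_{ij}|)\qquad\text{for all } i,j.
\end{equation}
Then \eqref{vage} holds if and only if $\tau<1$ and $\kappa(Q,t)<\infty$, and in that case
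\[
\frac{\kappa(Q,t)}{32\Lambda^3}\le\log V(Q,t)^2\le\frac{\kappa(Q,t)}{1-\tau}
\]
(Theorem \ref{tm:converse}). Condition \eqref{stolz} allows entries equal to $1$. It holds for every real $Q$ with $\inf q_{ij}>-1$.
\item For graph products of $q$-Fock spaces with parameters in $[0,1)$ there is equality in (a), and the constant is a supremum of explicit products over cliques (Theorem \ref{tm:exact}). This covers all partially commutative monoids, from $\widetilde\ell$ to $\ell$.
\item If $q_{ij}\equiv-1$, then \eqref{vage} holds if and only if $\sum_it_i^2<\infty$ (Theorem \ref{tm:fermi}). In particular (b) fails without \eqref{stolz}.
\end{enumerate}

We do not obtain a criterion for \eqref{vage} for the remaining matrices $Q$. For its matrix-valued version, with a constant independent of the sizes, the criterion in (b) is valid as soon as $\inf_iq_{ii}>-1$ (Theorem \ref{tm:systems}).

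Section 2 sets up the spaces. The upper bound is proved in Section 3, the converse and the equality in Section 4, and the antisymmetric case in Section 5. Section 6 specializes to $a_i=2i$, and Section 7 treats linear systems.

\section{The white noise space and the Wick product for mixed commutation relations}

Let $\mathcal P$ be the complex vector space with basis $(e_u)_{u\in\widetilde\ell}$ and product $e_u\otimes e_v=e_{uv}$. The \emph{content} of a word is its image in $\ell$. We define a Hermitian form on $\mathcal P$, linear in the first variable. Words of different contents are orthogonal, and for words of the same content and of length $n$,
\begin{equation}\label{form}
\langle e_u,e_v\rangle=\sum_{\substack{\sigma\in S_n\\ v_{\sigma(k)}=u_k\ \forall k}}\ \prod_{\substack{k<l\\ \sigma(k)>\sigma(l)}}q_{u_ku_l}.
\end{equation}
By a theorem of Bo\.zejko and Speicher \cite{BS}, this form is positive semidefinite for every Hermitian $Q$ with $|q_{ij}|\le1$.

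For a word $w$ of length $n$ and $S\subseteq\{1,\dots,n\}$, let $w_S$ be the word formed by the letters in the positions $S$, in their original order. We call it a \emph{subword} of $w$. Put
\[
q(w,S)=\prod_{k<l,\ k\notin S,\ l\in S}q_{w_kw_l}.
\]
The next identity is standard.

\begin{Pn}
For all words $u,v,w$,
\begin{equation}\label{shuffle}
\langle e_w,e_u\otimes e_v\rangle=\sum_Sq(w,S)\langle e_{w_S},e_u\rangle\langle e_{w_{S^c}},e_v\rangle .
\end{equation}
\end{Pn}

\begin{proof}
Group the permutations in \eqref{form} according to $S=\sigma^{-1}\{1,\dots,|u|\}$. The inversions inside $S$ and inside $S^c$ give the two inner products. A pair $k<l$ with exactly one member in $S$ is inverted precisely when that member is $l$.
\end{proof}

By \eqref{shuffle}, the null space of the form is a two-sided ideal, so the product passes to the quotient. We call the elements of the quotient \emph{polynomials}. For $\alpha\in\ell$, let $\F_\alpha$ be the finite dimensional Hilbert space spanned in the quotient by the words of content $\alpha$.

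\begin{Dn}
The \emph{white noise space} of $Q$ is the Fock space $\W_Q=\bigoplus_{\alpha\in\ell}\F_\alpha$. The \emph{Wick product} of two formal series $f=\sum f_\alpha$ and $g=\sum g_\alpha$, with $f_\alpha,g_\alpha\in\F_\alpha$, is given by
\[
(f\otimes g)_\gamma=\sum_{\alpha+\beta=\gamma}f_\alpha\otimes g_\beta .
\]
For real $p\ge0$ we put $\|f\|_p^2=\sum_\alpha\|f_\alpha\|^2a^{-p\alpha}$. The \emph{space of stochastic distributions} $\mathcal S^Q_{-1}$ consists of the series with $\|f\|_p<\infty$ for some $p$.
\end{Dn}

Each component of $f\otimes g$ involves finitely many components of $f$ and $g$. By Fatou's lemma, it is therefore enough to prove the product estimates below for polynomials.

\begin{Rk}\label{rk:examples}
If $q_{ij}\equiv q$, then $\W_Q$ is the $q$-Fock space. It is the full Fock space for $q=0$, and the exterior algebra for $q=-1$.

Next, let $Q$ be the adjacency matrix of a simple graph $G$ on $\N$. In \eqref{form} only the permutation which keeps equal letters in order can contribute. It contributes $1$ if all the pairs it inverts are edges, and $0$ otherwise. The first case occurs exactly when $u=v$ in the \emph{trace monoid} of $G$, in which adjacent letters of $G$ commute. Thus $\W_Q$ is the $\ell^2$ space of this monoid, and $\otimes$ is its convolution. The graph without edges and the complete graph give the two scales of Section 1.1.
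\end{Rk}

\section{Second quantization and an upper bound for the Wick product}

A \emph{weight} is a sequence $t=(t_i)$ in $(0,1]$. Let $\Gamma_t$ be the second quantization of $\operatorname{diag}(\sqrt{t_i})$. It acts on $\F_\alpha$ as the scalar $t^{\alpha/2}$, and it is multiplicative for the Wick product. With $t$ as in \eqref{ti}, the first inequality in \eqref{vage} is therefore equivalent to
\begin{equation}\label{Vdef}
\|\Gamma_tf\otimes g\|\le V\|f\|\|g\|,\qquad f,g\in\W_Q .
\end{equation}
The conjugate-linear map which reverses words is isometric, by \eqref{form} and $q_{ji}=\overline{q_{ij}}$. It reverses products and commutes with $\Gamma_t$. Hence the two inequalities in \eqref{vage} have the same best constant $V(Q,t)$.

We allow a second weight $s$, and put
\[
\Pi(Q;t,s)=\sup_{u\in\widetilde\ell}\prod_k\frac{s_{u_k}}{1-t_{u_k}\rho_k(u)} .
\]
The empty word contributes $1$, and $\Pi(Q;t,1)=\Pi(Q,t)$.

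\begin{La}\label{la:prob}
For every word $w$,
\[
\sum_St^{w_S}s^{w_{S^c}}|q(w,S)|\le\Pi(Q;t,s).
\]
\end{La}

\begin{proof}
We may assume that the right side is finite, so that all $t_i<1$. Put
\[
x_l(S)=t_{w_l}\prod_{k<l,\ k\notin S}|q_{w_kw_l}|\in[0,1).
\]
This number depends on $S$ only through $S\cap\{1,\dots,l-1\}$. We can thus build a random set $S$ by reading $w$ from left to right, and accepting the position $l$ with conditional probability $x_l(S)$. The law of $S$ is
\[
\mathbb P(S)=\prod_{l\in S}x_l(S)\prod_{l\notin S}\bigl(1-x_l(S)\bigr).
\]
The first product equals $t^{w_S}|q(w,S)|$. The second equals $\prod_k(1-t_{u_k}\rho_k(u))$, where $u=w_{S^c}$ is the word of rejected letters. Hence
\[
t^{w_S}s^{w_{S^c}}|q(w,S)|=\mathbb P(S)\prod_k\frac{s_{u_k}}{1-t_{u_k}\rho_k(u)}\le\mathbb P(S)\,\Pi(Q;t,s).
\]
Summing over $S$ completes the proof.
\end{proof}

We write $\boxtimes$ for the Hilbert space tensor product, to distinguish it from the Wick product.

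\begin{Tm}\label{tm:upper}
For every $Q$ and all weights $t,s$, the map
\[
M_{t,s}:f\boxtimes g\mapsto\Gamma_tf\otimes\Gamma_sg
\]
from $\W_Q\boxtimes\W_Q$ to $\W_Q$, defined initially on polynomials, satisfies $\|M_{t,s}\|^2\le\Pi(Q;t,s)$. In particular $V(Q,t)^2\le\Pi(Q,t)$. If $\tau<1$, then
\begin{equation}\label{Pikappa}
\Pi(Q,t)\le\exp\frac{\kappa(Q,t)}{1-\tau}.
\end{equation}
\end{Tm}

\begin{proof}
The map $M_{t,s}$ is the orthogonal direct sum, over $\gamma\in\ell$, of the finite dimensional maps
\[
M_\gamma:\bigoplus_{\alpha+\beta=\gamma}\F_\alpha\boxtimes\F_\beta\to\F_\gamma .
\]
For a word $w$ of content $\gamma$, \eqref{shuffle} gives
\[
M_\gamma^*e_w=\sum_Sq(w,S)\bigl(t^{w_S}s^{w_{S^c}}\bigr)^{1/2}e_{w_S}\boxtimes e_{w_{S^c}},
\]
and so
\[
M_\gamma M_\gamma^*e_w=\sum_Sq(w,S)\,t^{w_S}s^{w_{S^c}}\,e_{w_Sw_{S^c}} .
\]
Let $\Phi$ be the linear map defined by the last formula on the span in $\mathcal P$ of the words of content $\gamma$. Then $M_\gamma M_\gamma^*$ is the map induced by $\Phi$ on the quotient $\F_\gamma$. Its largest eigenvalue $\|M_\gamma\|^2$ is therefore an eigenvalue of $\Phi$. Hence it is at most the operator norm of $\Phi$ for the $\ell^1$ norm in the basis of words. By Lemma \ref{la:prob}, this norm is at most $\Pi(Q;t,s)$.

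Finally, \eqref{Pikappa} follows from $-\log(1-x)\le x/(1-\tau)$ for $0\le x\le\tau$.
\end{proof}

\begin{Cy}\label{cy:holder}
For every $Q$, the inequality $\|\Gamma_tf\otimes\Gamma_sg\|\le\|f\|\|g\|$ holds on $\W_Q$ if and only if $t_i+s_i\le1$ for all $i$.
\end{Cy}

\begin{proof}
If $t_i+s_i\le1$ for all $i$, every factor in $\Pi(Q;t,s)$ is at most $1$. Conversely, take $f=1+\varepsilon\sqrt{t_i}\,e_i$ and $g=1+\varepsilon\sqrt{s_i}\,e_i$. The terms of order $\varepsilon^2$ in the squared inequality give $(t_i+s_i)^2\le t_i+s_i$.
\end{proof}

For $q_{ij}\equiv1$ and constant weights, this is a known inequality for the Gaussian Wick product; see \cite[Theorem 2.3]{DLS}.

\section{The converse inequality and the best constant}

For $-1<q\le1$ put $[n]_q=1+q+\dots+q^{n-1}$ and $[n]_q!=[1]_q\cdots[n]_q$. Note that $0<[n]_q\le n$ for $n\ge1$. The series
\[
\exp_q(x)=\sum_{n\ge0}\frac{x^n}{[n]_q!}
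\]
converges for $(1-q)|x|<1$. When $|q|<1$, Euler's formula \cite[\S1.3]{GR} states that
\begin{equation}\label{euler}
\exp_q(x)=\frac1{((1-q)x;q)_\infty},\qquad\text{where }(y;q)_\infty=\prod_{n\ge0}(1-yq^n).
\end{equation}
The lower bounds of this section come from testing \eqref{Vdef} on ordered products of the $q$-coherent vectors of Arik and Coon \cite{AC}.

\begin{La}\label{la:test}
Take finitely many distinct letters, in any order, and rename them $1,\dots,N$. Suppose that $q_{jj}>-1$, $\mu_j\ge0$ and $(1-q_{jj})\mu_j<1$ for $j\le N$. For $k\in\N_0^N$ put
\[
\E_j=\exp_{q_{jj}},\qquad [k]!=\prod_j[k_j]_{q_{jj}}!,\qquad z_j(k)=\prod_{j<l\le N}q_{lj}^{k_l}.
\]
Then, in multi-index notation,
\begin{equation}\label{test}
V(Q,t)^2\ge\sum_{k\in\N_0^N}\frac{t^k\mu^k}{[k]!}\prod_{j=1}^N\left|\frac{\E_j(z_j(k)\mu_j)}{\E_j(\mu_j)}\right|^2 .
\end{equation}
\end{La}

\begin{proof}
Let $E_k=e_1^{\otimes k_1}\otimes\cdots\otimes e_N^{\otimes k_N}$. We claim that
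\begin{equation}\label{sorted}
\langle E_k\otimes E_m,E_{k+m}\rangle=[k+m]!\,z(k)^m .
\end{equation}
Indeed, a permutation occurring in \eqref{form} amounts to an arbitrary permutation of the copies of each letter. Since $\sum_{\sigma\in S_n}q^{\operatorname{inv}\sigma}=[n]_q!$, the inversions between equal letters give $[k+m]!$. The inverted pairs of distinct letters do not depend on the permutation. They consist of a letter $l$ of $E_k$ and a letter $j<l$ of $E_m$, and they give $z(k)^m$.

The $E_k$ are orthogonal, and $\|E_k\|^2=[k]!$ by \eqref{sorted}. Put
\begin{equation}\label{coherent}
g=\sum_m\frac{\mu^{m/2}}{[m]!}E_m,\qquad\text{so that}\quad\|g\|^2=\prod_j\E_j(\mu_j).
\end{equation}
We may assume $V(Q,t)<\infty$. By \eqref{sorted},
\[
\langle\Gamma_tE_k\otimes g,g\rangle=t^{k/2}\mu^{k/2}\sum_m\frac{\mu^mz(k)^m}{[m]!}=t^{k/2}\mu^{k/2}\prod_j\E_j(z_j(k)\mu_j).
\]
The functional $f\mapsto\langle\Gamma_tf\otimes g,g\rangle/\|g\|^2$ has norm at most $V(Q,t)$. Bessel's inequality for the orthonormal system $E_k/\sqrt{[k]!}$ now gives \eqref{test}.
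\end{proof}

For a word $u$, write $x_b(u)=t_{u_b}\rho_b(u)$ and $\kappa(u)=\sum_bx_b(u)$. The next lemma selects the words from which the parameters $\mu_j$ will be built.

\begin{La}\label{la:subword}
Every word $w$ has a subword $u$ such that $\kappa(u)\ge\kappa(w)$ and
\begin{equation}\label{optimal}
\sum_{b<c}\bigl(1-|q_{u_bu_c}|\bigr)x_c(u)\le\kappa(u).
\end{equation}
\end{La}

\begin{proof}
Let $u$ maximize $\kappa$ among the subwords of $w$, and write $x_c=x_c(u)$. Deleting the letter in position $b$ removes the term $x_b$ and leaves the earlier terms unchanged. It replaces each $x_c$ with $c>b$ by a number $x_c'$ satisfying $x_c=|q_{u_bu_c}|x_c'$. In particular $x_c'\ge x_c$. By maximality,
\[
x_b\ge\sum_{c>b}(x_c'-x_c)=\sum_{c>b}\bigl(1-|q_{u_bu_c}|\bigr)x_c'\ge\sum_{c>b}\bigl(1-|q_{u_bu_c}|\bigr)x_c .
\]
Now sum over $b$.
\end{proof}

\begin{Tm}\label{tm:converse}
Suppose that $Q$ satisfies \eqref{stolz}. Then for every weight $t$,
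\begin{equation}\label{lower}
V(Q,t)^2\ge\max\left\{\frac1{e(1-\tau)},\ \exp\frac{\kappa(Q,t)}{32\Lambda^3}\right\}.
\end{equation}
Consequently, the following are equivalent:
\begin{enumerate}[(a)]
\item $V(Q,t)<\infty$;
\item $\tau<1$ and $\kappa(Q,t)<\infty$;
\item $\Pi(Q,t)<\infty$.
\end{enumerate}
\end{Tm}

\begin{proof}
The equivalences follow from \eqref{lower} and Theorem \ref{tm:upper}. Condition \eqref{stolz} gives $q_{ii}>-1$, so Lemma \ref{la:test} applies to any letters. We show that the supremum of the right side of \eqref{test}, over all choices of the letters and of $\mu$, is at least the right side of \eqref{lower}.

First take one letter $i$, and write $q=q_{ii}$. The right side of \eqref{test} is $\exp_q(t_i\mu)$. If $q=1$, it is unbounded in $\mu$. If $|q|<1$, its limit as $\mu\uparrow(1-q)^{-1}$ is
\[
\sum_{n\ge0}\frac{t_i^n}{(1-q)\cdots(1-q^n)}\ge\frac1{e(1-t_i)},
\]
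because $(1-q)\cdots(1-q^n)\le\exp(1-[n+1]_q)\le e$. This gives the first bound.

For the second bound, it is enough by Lemma \ref{la:subword} to treat a word $u$ satisfying \eqref{optimal}. Rename its distinct letters $1,\dots,N$ in such a way that $t_1\ge\dots\ge t_N$. Put
\[
\theta=\frac1{16\Lambda^3},\qquad\mu_j=\theta\sum_{b:\,u_b=j}\rho_b(u).
\]
At the $n$-th occurrence of $j$ we have $\rho_b(u)\le|q_{jj}|^{n-1}$. Hence $(1-|q_{jj}|)\mu_j\le\theta$, and \eqref{stolz} gives $(1-q_{jj})\mu_j\le\Lambda\theta\le\frac12$. So these $\mu_j$ are admissible in Lemma \ref{la:test}.

Let $L_j=\log\E_j$ on the disk $|x|\le\mu_j$, with $L_j(0)=0$. If $q=q_{jj}<1$, then by \eqref{euler}
\begin{equation}\label{deriv}
|L_j'(x)|=\left|\sum_{n\ge0}\frac{(1-q)q^n}{1-(1-q)q^nx}\right|\le\frac{2(1-q)}{1-|q|}\le2\Lambda .
\end{equation}
If $q_{jj}=1$, then $L_j'=1$ and the bound $2\Lambda$ still holds. For numbers in the closed unit disk we have $|1-zz'|\le|1-z|+|1-z'|$. Together with \eqref{stolz}, this gives
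\[
|1-z_j(k)|\le\Lambda\sum_{l>j}k_l(1-|q_{jl}|).
\]
Integrating \eqref{deriv} along the segment from $\mu_j$ to $z_j(k)\mu_j$, we obtain
\[
\left|\frac{\E_j(z_j(k)\mu_j)}{\E_j(\mu_j)}\right|^2\ge\exp\Bigl(-4\Lambda^2\mu_j\sum_{l>j}k_l(1-|q_{jl}|)\Bigr).
\]

Give $\N_0^N$ the probability measure proportional to $t^k\mu^k/[k]!$. The normalizing constant is $\prod_j\E_j(t_j\mu_j)$, which is at least $\exp\sum_jt_j\mu_j$. The mean of $k_l$ is $t_l\mu_lL_l'(t_l\mu_l)\le2\Lambda t_l\mu_l$. By Jensen's inequality, the logarithm of the right side of \eqref{test} is therefore at least
\begin{equation}\label{jensen}
\sum_jt_j\mu_j-8\Lambda^3\sum_{j<l}(1-|q_{jl}|)\mu_j\mu_lt_l .
\end{equation}
The first sum equals $\theta\kappa(u)$. In the second sum $t_l=\min(t_j,t_l)$, so it equals
\[
\theta^2\sum_{\substack{b<c\\ u_b\ne u_c}}\bigl(1-|q_{u_bu_c}|\bigr)\rho_b(u)\rho_c(u)\min(t_{u_b},t_{u_c}).
\]
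Since $\rho_b(u)\rho_c(u)\min(t_{u_b},t_{u_c})\le x_c(u)$, this is at most $\theta^2\kappa(u)$ by \eqref{optimal}. Thus \eqref{jensen} is at least $(\theta-8\Lambda^3\theta^2)\kappa(u)=\kappa(u)/(32\Lambda^3)$.
\end{proof}

We now describe a class of matrices for which the upper bound is the best constant.

\begin{Dn}
Let $G$ be a simple graph, let $(I_v)$ be a partition of $\N$ into non-empty sets indexed by the vertices of $G$, and let $q_v\in[0,1)$. For $i\in I_v$ and $j\in I_{v'}$ put
\[
q_{ij}=\begin{cases}q_v&\text{if }v=v',\\ 1&\text{if $v$ and $v'$ are adjacent},\\ 0&\text{otherwise}.\end{cases}
\]
We then call $\W_Q$ a \emph{graph product of $q$-Fock spaces}.
\end{Dn}

\begin{Tm}\label{tm:exact}
For a graph product of $q$-Fock spaces and any weight $t$,
\[
V(Q,t)^2=\Pi(Q,t)=\sup_K\prod_{v\in K}\frac1{(\tau_v;q_v)_\infty},
\]
where $\tau_v=\sup_{i\in I_v}t_i$ and $K$ runs over the finite cliques of $G$.
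\end{Tm}

\begin{proof}
Denote the supremum over cliques by $C$. In a word $u$, only the positions $k$ with $\rho_k(u)>0$ contribute to the product defining $\Pi(Q,t)$. Any two of the corresponding vertices are equal or adjacent, so these vertices form a clique. At the $n$-th such position with a letter in $I_v$ we have $t_{u_k}\rho_k(u)\le\tau_vq_v^{n-1}$. With Theorem \ref{tm:upper}, this gives $V(Q,t)^2\le\Pi(Q,t)\le C$.

Conversely, let $K$ be a finite clique, and apply Lemma \ref{la:test} to one letter $i_v\in I_v$ for each $v\in K$. All the $z_j(k)$ equal $1$, so
\[
V(Q,t)^2\ge\prod_{v\in K}\exp_{q_v}(t_{i_v}\mu_v)=\prod_{v\in K}\frac1{((1-q_v)\mu_vt_{i_v};q_v)_\infty}.
\]
Letting $(1-q_v)\mu_v\uparrow1$ and $t_{i_v}\to\tau_v$, and taking the supremum over $K$, we get $V(Q,t)^2\ge C$.
\end{proof}

\section{The antisymmetric case}

When $q_{ij}\equiv-1$ we have $\kappa(Q,t)=\infty$ for every weight, and the signs have to be used. We do this by passing to two copies of the Fock space, where the Clifford generators give commuting operators. This device is familiar in fermionic linear optics \cite{Bravyi}. The test vectors in the lower bound are pairing states, as in \cite{Yang}. For a related cancellation estimate in degree two, see \cite{Ch}.

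\begin{Tm}\label{tm:fermi}
Let $q_{ij}\equiv-1$, let $t$ be a weight, and put $P=\prod_i(1+t_i^2/4)$. Then
\[
\sqrt{4P/5}\le V(Q,t)^2\le\sqrt2\,P .
\]
In particular, \eqref{vage} holds if and only if $\sum_it_i^2<\infty$, that is, if and only if $\operatorname{diag}(\sqrt{t_i})$ belongs to the Schatten class $S_4$.
\end{Tm}

\begin{proof}
For the upper bound it suffices to work in the exterior algebra of $\C^N$. It has the orthonormal basis $(e_S)$ of increasing words, $S\subseteq\{1,\dots,N\}$. The operators $c_j^*:g\mapsto e_j\otimes g$ and their adjoints satisfy the canonical anticommutation relations. Thus
\[
\gamma_{(j,0)}=c_j+c_j^*,\qquad\gamma_{(j,1)}=\ii(c_j-c_j^*)
\]
are $2N$ pairwise anticommuting self-adjoint unitaries, and $c_j^*=\frac12(\gamma_{(j,0)}+\ii\gamma_{(j,1)})$. Put $y_{(j,0)}=y_{(j,1)}=t_j/2$. For $A\subseteq\{1,\dots,N\}\times\{0,1\}$, let $y^A=\prod_{b\in A}y_b$, and let $\gamma_A$ be the product of the $\gamma_b$, $b\in A$, in lexicographic order.

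Let $f=\sum_Sf_Se_S$. Expanding each $c_j^*$ gives
\[
\Gamma_tf\otimes g=\sum_A\varphi_A\sqrt{y^A}\,\gamma_Ag .
\]
Here $|\varphi_A|=2^{-|S|/2}|f_S|$ for each of the $2^{|S|}$ sets $A$ which project bijectively onto $S$, and $\varphi_A=0$ if the projection is not injective on $A$. So $\sum_A|\varphi_A|^2=\|f\|^2$. For unit vectors $g,h$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\langle\Gamma_tf\otimes g,h\rangle|^2&\le\|f\|^2\sum_Ay^A\langle\gamma_Ag,h\rangle\langle\gamma_A^*h,g\rangle\\
&=\|f\|^2\langle X(g\boxtimes h),h\boxtimes g\rangle\le\|f\|^2\|X\|,
\end{align*}
where $X=\sum_Ay^A\,\gamma_A\boxtimes\gamma_A^*$.

The operators $D_b=\gamma_b\boxtimes\gamma_b$ are commuting self-adjoint unitaries. If $|A|=n$, then $\gamma_A^*=(-1)^{n(n-1)/2}\gamma_A$, and $(-1)^{n(n-1)/2}=\operatorname{Re}\bigl((1-\ii)\ii^n\bigr)$. On the joint eigenspace where $D_b=\epsilon_b\in\{\pm1\}$, the operator $X$ is therefore the scalar
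\[
\operatorname{Re}\Bigl((1-\ii)\prod_b(1+\ii\epsilon_by_b)\Bigr).
\]
Hence $\|X\|\le\sqrt2\prod_b(1+y_b^2)^{1/2}\le\sqrt2\,P$.

For the lower bound, take any $2n+1$ letters and rename them so that $t_1\ge\dots\ge t_{2n+1}$. The elements $\omega_j=e_{2j-1}\otimes e_{2j}$, $j\le n$, commute and have square zero. Their products over subsets of $\{1,\dots,n\}$ are orthonormal. Put $\lambda_j=\frac12\sqrt{t_{2j-1}t_{2j}}$, and form the Wick products
\[
f=\prod_j(1+\lambda_j\omega_j),\qquad g=2^{-n/2}\prod_j(1+\omega_j).
\]
Then $\|g\|=1$ and $\Gamma_tf\otimes g=2^{-n/2}\prod_j(1+(1+2\lambda_j^2)\omega_j)$. So
\[
\langle\Gamma_tf\otimes g,g\rangle=\prod_j(1+\lambda_j^2)=\|f\|^2,
\]
and $V(Q,t)\ge\|f\|$. Since $4\lambda_j^2\ge t_{2j}^2\ge t_{2j+1}^2$ and $t_1\le1$, we obtain
\[
V(Q,t)^4\ge\prod_{i=2}^{2n+1}\Bigl(1+\frac{t_i^2}4\Bigr)\ge\frac45\prod_{i=1}^{2n+1}\Bigl(1+\frac{t_i^2}4\Bigr).
\]
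It remains to let the set of letters increase to $\N$.
\end{proof}

\section{The algebras of stochastic distributions with the Kondratiev weights}

In this section $a_i=2i$ and $\delta=r-p\ge0$ is real, so that $t_i=(2i)^{-\delta}$. We write $V_\delta$ for the best constant in \eqref{vage}.

\begin{Tm}\label{tm:kondratiev}
With these weights the following hold.
\begin{enumerate}[(a)]
\item For every $Q$, the space $\mathcal S_{-1}^Q$ is an algebra, and
\[
\|f\otimes g\|_{p+1}\le\|f\|_p\|g\|_p .
\]
For $\delta\ge2$, the embedding of the space with norm $\|\cdot\|_p$ into the space with norm $\|\cdot\|_r$ has Hilbert--Schmidt norm at most $B_\delta$.
\item If $q_{ij}\equiv q\in[0,1)$, then $V_\delta^2=1/(2^{-\delta};q)_\infty$.
\item For the trace monoid of a graph $G$ on $\N$,
\[
V_\delta^2=\sup_K\prod_{i\in K}\frac1{1-(2i)^{-\delta}},
\]
where $K$ runs over the finite cliques of $G$.
\item Let $q_{ij}\equiv q$. For $|q|<1$, $V_\delta$ is finite if and only if $\delta>0$. For $q=-1$, it is finite if and only if $\delta>\frac12$. For $q=1$, it is never finite.
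\end{enumerate}
\end{Tm}

\begin{proof}
The inequality in (a) is Corollary \ref{cy:holder} with both weights equal to $(2i)^{-1}\le\frac12$. The squared Hilbert--Schmidt norm of the embedding is
\[
\sum_{\alpha\in\ell}t^\alpha\dim\F_\alpha\le\sum_{u\in\widetilde\ell}t^u=B_\delta^2 .
\]
Part (b) is Theorem \ref{tm:exact} for a graph with one vertex. Part (c) is the same theorem with singletons $I_v$ and $q_v=0$; see Remark \ref{rk:examples}. Part (d) follows from Theorem \ref{tm:fermi} if $q=-1$. Otherwise it follows from Theorem \ref{tm:converse}, since $\kappa(Q,t)=2^{-\delta}/(1-|q|)$.
\end{proof}

\begin{Rk}
In the setting of Theorem \ref{tm:AS} the best constant is $(1-2^{-\delta})^{-1/2}$, for every $\delta>0$. For instance $V_2^2=4/3$, while $B_2^2=(1-\pi^2/24)^{-1}\approx1.70$. For the complete graph, (c) shows that V\aa ge's constant cannot be improved, and it is finite exactly for $\delta>1$. The case $q=1$ in (d) does not contradict this, because there the norms carry the additional factor $\alpha!$.
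\end{Rk}

\begin{Rk}
Every $\beta>0$ occurs as a threshold. Take $q_{ij}=1-\min(i,j)^{-\beta}$, which satisfies \eqref{stolz} with $\Lambda=1$. Words in the single letter $i$ give $\kappa(Q,t)\ge(2i)^{-\delta}i^\beta$, so $\kappa(Q,t)=\infty$ for $\delta<\beta$. For $\delta\ge\beta$, telescoping gives
\[
\kappa(u)\le\sum_ku_k^{-\beta}\prod_{l<k}\bigl(1-u_l^{-\beta}\bigr)\le1 .
\]
By Theorem \ref{tm:converse}, \eqref{vage} holds if and only if $\delta\ge\beta$. Taking $\beta>2$, we see that the inequality can fail for a Hilbert--Schmidt embedding and yet hold for a larger gap.
\end{Rk}

\section{An application to non-commutative linear systems}

We return to arbitrary $a_i\ge1$ and $r\ge p$, with $t$ given by \eqref{ti}. Following \cite[Section 5]{AS}, consider a system
\begin{equation}\label{system}
\eta_n=\sum_{m=0}^nh_m\otimes\xi_{n-m},\qquad n\in\N_0,
\end{equation}
with transfer function $\mathscr H(z)=\sum_nh_nz^n$. The $h_n$ are $b\times c$ matrices and the inputs $\xi_n$ are columns of length $c$, with entries in $\mathcal S^Q_{-1}$. For a column, $\|\cdot\|_p^2$ is the sum of the squared norms of the entries. For a matrix $h$, we let $\|h\|_p$ be the supremum of $\|hv\|_p$ over the unit vectors $v\in\C^c$.

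\begin{Tm}\label{tm:systems}
Suppose that $\tau<1$ and $\kappa(Q,t)<\infty$. Then, with $C=\Pi(Q,t)$,
\begin{equation}\label{stable}
\sum_n\|\eta_n\|_r^2\le C\sup_{|z|<1}\|\mathscr H(z)\|_p^2\sum_n\|\xi_n\|_r^2
\end{equation}
for every system \eqref{system} whose transfer function converges in $\|\cdot\|_p$ on the open unit disk.

Conversely, suppose that $\inf_iq_{ii}>-1$ and that \eqref{stable} holds for all such systems, with a finite $C$ independent of $b$ and $c$. Then $\tau<1$ and $\kappa(Q,t)<\infty$.
\end{Tm}

\begin{proof}
Write $M=M_{t,1}$. Given a matrix $h$ and a column $\xi$, let $h'$ and $\xi'$ be obtained by applying $\Gamma_{a^{-p}}$ and $\Gamma_{a^{-r}}$ respectively to their entries. As an operator $\C^c\to\W_Q^b$, the matrix $h'$ has norm $\|h\|_p$. By Theorem \ref{tm:upper},
\begin{align*}
\|h\otimes\xi\|_r^2&=\sum_i\Bigl\|M\sum_jh'_{ij}\boxtimes\xi'_j\Bigr\|^2\\
&\le\|M\|^2\|(h'\boxtimes I)\xi'\|^2\le\Pi(Q,t)\|h\|_p^2\|\xi\|_r^2 .
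\end{align*}
For a square summable input, apply this to $\sum_n\eta_nz^n=\mathscr H(z)\otimes\sum_n\xi_nz^n$. Integrating over circles whose radii tend to $1$ gives \eqref{stable}.

For the converse, every finite sum of elementary tensors can be written as $\sum_jh'_j\boxtimes\xi'_j$ with orthonormal $h_j'$. The row $(h_j')$ has norm $1$, and the column $(\xi_j')$ has the same norm as the tensor. Systems with $h_n=0$ for $n\ge1$ thus show that $\|M\|^2\le C$.

We now use the notation of Lemma \ref{la:test}, with $g$ as in \eqref{coherent}. By \eqref{sorted},
\[
\langle M(E_k\boxtimes E_m),g\rangle=t^{k/2}\mu^{(k+m)/2}z(k)^m .
\]
Bessel's inequality for $M^*g$, followed by the Cauchy--Schwarz inequality in $m$, gives
\[
C\ge\sum_k\frac{t^k\mu^k}{[k]!}\sum_m\frac{\mu^m|z(k)^m|^2}{[m]!\,\|g\|^2}
\ge\sum_k\frac{t^k\mu^k}{[k]!}\prod_j\left(\frac{\E_j(|z_j(k)|\mu_j)}{\E_j(\mu_j)}\right)^2 .
\]
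The last expression is the right side of \eqref{test} for the matrix $Q'$ with $q'_{ii}=q_{ii}$ and $q'_{ij}=|q_{ij}|$ for $i\ne j$. This matrix satisfies \eqref{stolz} for some $\Lambda$, and $\kappa(Q',t)=\kappa(Q,t)$. The proof of Theorem \ref{tm:converse} bounds the supremum of these expressions from below by the right side of \eqref{lower}. Hence $\tau<1$ and $\kappa(Q,t)<\infty$.
\end{proof}

\end{document}
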